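# EF21 for Every Fixed-Step Method: Convergence Guarantees Survive Compression at a Constant Cost per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error feedback lets distributed gradient methods work with biased compressors, but its theory has been built one algorithm at a time. Fatkhullin et al. (2021), for instance, combined EF21 with six standard techniques through six separate analyses. We prove one theorem for all fixed-step first-order methods. Take any such method and any valid worst-case bound on its function values and gradient norms for smooth nonconvex, convex or strongly convex problems. The method can be run with arbitrary contractive compressors in both directions, on heterogeneous data, so that the bound is preserved up to factors $1+O(\delta)$ in its constant and curvature parameters. The number of gradient evaluations is unchanged. For comparable smoothness constants and compression parameter $\alpha$, an iteration costs $O(\alpha^{-1}\log(1/\delta))$ compressed messages on average, whatever the method, horizon, accuracy or condition number. The proof shows that the cost of a method is at most a log-determinant, which its own convergence proof controls through the matrix-tree theorem. We also treat partial participation, stochastic gradients, variance reduction and accelerated proximal methods.

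**Keywords:** compressed communication, error feedback, performance estimation, acceleration.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

where node $i$ holds $f_i$ and communicates with a master. Messages pass through a *contractive compressor*, a possibly random map with

$$\mathbb E\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2\qquad\text{for all }x\in\mathbb R^d.\tag{2}$$

Top-$k$ sparsification is the standard example.

Such compressors can make gradient descent diverge. Error feedback (Seide et al., 2014; Stich et al., 2018) repairs this, and EF21 (Richtárik et al., 2021) does so without assumptions on data similarity. Fatkhullin et al. (2021) set out to learn whether EF21 can be combined with other optimization techniques, and showed that it can in six cases. Later additions, such as acceleration (Gao et al., 2025), again needed their own algorithms and proofs.

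There is an easy general recipe: repeat the compressor until the error is negligible (Huang et al., 2022; He et al., 2023). It costs a logarithmic factor in every iteration, depending on how strongly the method amplifies errors. Fast methods amplify them considerably. Momentum accumulates gradient errors (Devolder et al., 2014), and the silver stepsize schedule takes steps that grow polynomially with the horizon (Altschuler and Parrilo, 2025). This leads to our question:

*Which methods can be compressed at a constant cost per iteration without losing their guarantees?*

Among fixed-step methods, the answer is all of them.

## 2 Contributions

Let $\alpha_w$ and $\alpha_M$ be the compression parameters of the nodes and the master. Let $p$ be the probability that a node may upload in a round, and put

$$\Gamma:=\frac1{p\alpha_w}+\frac1{\alpha_M}.$$

**⋄ A universal mechanism.** Our method EF21-U turns any $T$-step fixed-step method into one with $O(\Gamma T)$ rounds and essentially the same guarantee (Theorem 1). The only hypothesis on the base method is that its guarantee is true. We assume no stability property, stepsize bound or Lyapunov function.

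**⋄ Stochastic approximation and variance reduction.** Stochastic guarantees proved from the usual inequalities transfer too, with their linear speedup in $n$, at the price of a factor $\log n$ (Theorem 2).

**⋄ Proximal setting.** Function-value guarantees proved from the proximal gradient inequality, such as that of FISTA, transfer with no such factor (Theorem 3).

**Table 1.** Some consequences. Smoothness constants and initial conditions are omitted. In the last two rows the round counts have an additional factor $\log(2n)$, and one initial exact gradient is used.

| Setup | Goal | Base method | Rounds | Gradients per node |
|---|---|---|---|---|
| Convex | $f-f^\star\le\varepsilon$ | OGM | $\Gamma\varepsilon^{-1/2}$ | optimal up to $1+O(\delta)$ |
| Convex | $\lVert\nabla f\rVert\le\varepsilon$ | OGM, then OGM-G | $\Gamma\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
| Convex | $f-f^\star\le\varepsilon$ | silver stepsizes | $\Gamma\varepsilon^{-0.787}$ | $\varepsilon^{-0.787}$ |
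| Strongly convex | $f-f^\star\le\varepsilon$ | Nesterov | $\Gamma\mu^{-1/2}\log\frac1\varepsilon$ | $\mu^{-1/2}\log\frac1\varepsilon$ |
| Convex composite | $\Phi-\Phi^\star\le\varepsilon$ | FISTA | $\Gamma\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
| Nonconvex | $\lVert\nabla f\rVert\le\varepsilon$ | GD | $\Gamma\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Nonconvex, variance $\sigma^2$ | $\lVert\nabla f\rVert\le\varepsilon$ | SGD | $\Gamma\varepsilon^{-2}$ | $\varepsilon^{-2}+\sigma^2/(n\varepsilon^4)$ |
| Nonconvex, $m$ samples per node | $\lVert\nabla f\rVert\le\varepsilon$ | SARAH | $\Gamma\varepsilon^{-2}$ | $m+(1+\sqrt{m/n})\varepsilon^{-2}$ |

## 3 Notations

Superscripts denote time, and matrices act on the time index of a sequence $z=(z^t)$ of vectors. We write $\|z\|_Q^2=\sum_{s,t}Q_{st}\langle z^s,z^t\rangle$. For a scalar sequence $\pi$ and a vector $o$, the sequence $(\pi^to)$ is denoted by $\pi o$. Dropping a node index means averaging over nodes.

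The Bregman divergence is $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The class $\mathcal F_{\mu,L}$ consists of the differentiable functions with
$$\tfrac\mu2\|x-y\|^2\le D_f(x,y)\le\tfrac L2\|x-y\|^2 .$$
We allow $\mu=-L$ (the nonconvex case) and $0\le\mu\le L/2$. The point $x^\star$ is a global minimizer, $f^\star=f(x^\star)$ and $R=\|x^0-x^\star\|$. The letter $C$ denotes absolute constants that may change from line to line.

## 4 Methods: One Mechanism for All Extensions

A *fixed-step method* is given by a strictly lower triangular matrix $H=(h_{ts})$:

$$x^t=x^0-\sum_{s<t}h_{ts}\nabla f(x^s),\qquad t=1,\dots,T.\tag{3}$$

This covers every predetermined schedule of stepsizes, momentum, averaging and restarts.

**⋄ TRACK: error feedback with prediction.** Algorithm 1 transmits a sequence $z$ online. The matrix $P$ describes which sequences to expect, and $Q$ describes which errors are harmful. Step 2 is the EF21 recursion for a fixed target. Step 3 updates a forecast of the whole sequence, and Step 4 compensates for earlier errors.

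> **Algorithm 1: TRACK$(P,Q)$**
>
> **Input:** positive definite matrices $P,Q$ and a compressor with parameter $\alpha$.
>
> Factor $Q=K^\top K$, where $K$ is lower triangular with rows $k_t^\top$. Set
> $$S_t=P+\sum_{s\le t}k_sk_s^\top,\qquad\kappa_t=k_t^\top S_{t-1}^{-1}k_t,\qquad N_t=\lceil\alpha^{-1}\ln(1+2\kappa_t)\rceil.$$
> Both sides hold a forecast sequence $\phi=0$. For each $t$ in turn:
>
> 1. The sender learns $z^t$ and computes $u^t=k_t^\top(z-\phi)$. Both sides set $\hat u^t=0$.
> 2. Repeat $N_t$ times: send $c=\mathcal C(u^t-\hat u^t)$ and update $\hat u^t\leftarrow\hat u^t+c$.
> 3. Update $\phi\leftarrow\phi+\kappa_t^{-1}(S_{t-1}^{-1}k_t)\,\hat u^t$.
> 4. Output the vector $\hat z^t$ that solves $k_t^\top\hat z=k_t^\top\phi$.

Since $K$ is lower triangular, Steps 1 and 4 involve only entries up to time $t$.

**⋄ EF21-U: the universal method.** Each node applies the recursion (3) to its own gradients and transmits its share of the iterate. The matrices $P,Q$ and the number $\beta$ are computed offline, as described in Appendices C–E.

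> **Algorithm 2: EF21-U**
>
> Set $y^0=x^0$. The nodes send $\hat g_i^0=g_i^0=\nabla f_i(x^0)$, and the master broadcasts $g^0$. For $t=1,\dots,T$:
>
> 1. Node $i$ sends $z_i^t=\sum_{s<t}h_{ts}(\hat g_i^s-g_i^0)$ through its own copy of TRACK$(P,\beta Q)$, with output $\hat z_i^t$.
> 2. The master broadcasts $\hat z^t=\frac1n\sum_i\hat z_i^t$ through another copy, with output $\check z^t$.
> 3. Everyone sets $y^t=x^0-(\sum_{s<t}h_{ts})g^0-\check z^t$.
> 4. If $t<T$, node $i$ computes $\hat g_i^t=\nabla f_i(y^t)$ or a stochastic estimate of it.

Only the initialization is uncompressed, as in the full-gradient corollaries of Fatkhullin et al. (2021).

**⋄ Partial participation.** In each uplink round, node $i$ is sampled with conditional probability at least $p$, independently of that round's compressor. An unsampled node sends nothing, which counts as $c=0$. Hence (2) holds with $\alpha=p\alpha_w$. All nodes hear the broadcasts.

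**⋄ EF21-U-Prox.** Let $\Phi=f+r$, where $r$ is proper, closed, convex and known to the master. The base method is (3) with $\nabla f(x)$ replaced by the gradient mapping $L\big(x-\operatorname{prox}_{r/L}(x-\nabla f(x)/L)\big)$.

For $t=0,\dots,T$, node $i$ also sends $v_i^t=\nabla f_i(y^t)-g_i^0$ through a second tracker. From the averaged output $\hat v^t$, the master computes

$$y_+^t=\operatorname{prox}_{r/L}\big(y^t-(g^0+\hat v^t)/L\big),\qquad\zeta^t=L(y^t-y^t_+)-g^0-\hat v^t\in\partial r(y^t_+).$$

In Step 2 it broadcasts $\hat z^t+\sum_{s<t}h_{ts}(\zeta^s-\zeta^0)$. In the initial broadcast and in Step 3, $g^0$ is replaced by $g^0+\zeta^0$.

## 5 Theoretical Convergence Results

### 5.1 Assumptions

Fix $\delta\in(0,1/8]$. The first assumption says that the base method is tuned with slightly conservative constants.

**Assumption 1.** The objective has a global minimizer, and $f\in\mathcal F_{\mu+\delta|\mu|,\,(1-\delta)L}$.

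Put $E(x,y)=D_f(x,y)$ if $\mu\ge0$, and $E(x,y)=\frac L2\|x-y\|^2$ if $\mu=-L$.

**Assumption 2.** For some $\chi\ge1$ and all $x,y$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2\chi L\,E(x,y).$$

Suppose each $f_i$ is $L_i$-smooth. In the nonconvex case, any $\chi\ge\frac1n\sum_iL_i^2/L^2$ works. If the $f_i$ are convex, any $\chi\ge\max_iL_i/L$ works. No similarity between the $f_i$ is needed.

**Assumption 3 (stochastic case).** The estimates are $\hat g_i^t=\nabla f_i(y^t)+(J\xi_i)^t$, where $J$ is a fixed lower triangular matrix and $\xi_i^0=0$. The $\xi_i^t$ are square integrable. Given the past, they have mean zero and are independent across nodes.

Minibatch SGD has $J=I$. For SARAH (Nguyen et al., 2017), $J$ sums the noise since the last restart.

### 5.2 Guarantees and certificates

A *guarantee* consists of nonnegative numbers $a_t,b_t,A,B$ with $A+B>0$. Define

$$\mathsf{Err}(y)=\sum_{t=0}^T\Big[a_t\big(f(y^t)-f^\star\big)+b_t\|\nabla f(y^t)\|^2\Big],\qquad\mathsf{Init}=AR^2+B\big(f(x^0)-f^\star\big).$$

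The guarantee is *valid* if (3) satisfies $\mathsf{Err}(x)\le\mathsf{Init}$ in every dimension, for every $f\in\mathcal F_{\mu,L}$, every minimizer and every starting point.

Convergence proofs add up inequalities between pairs of points. To formalize this, take arbitrary vectors $x^0,x^\star,g^t,\xi^t$ with $\xi^0=0$, and numbers $F^t\ge\|g^t\|^2/(2L)$. Put $x=\mathbf 1x^0-H(g+J\xi)$, $g^\star=0$ and $F^\star=0$. For distinct $s,t\in\{\star,0,\dots,T\}$, let

$$I_{st}=F^s-F^t-\langle g^t,x^s-x^t\rangle-\psi(x^s-x^t,g^s-g^t),\qquad\psi(u,v)=\frac\mu2\|u\|^2+\frac{\|v-\mu u\|^2}{2(L-\mu)}.$$

**Definition.** A *certificate* consists of weights $\lambda_{st},\nu_t\ge0$ such that all data of this kind satisfy

$$\sum_t\big(a_tF^t+b_t\|g^t\|^2\big)+\sum_{s,t}\lambda_{st}I_{st}\le AR^2+BF^0+\mathcal N,\tag{4}$$

where $\mathcal N=\sum_t\big(\nu_t\|\xi^t\|^2+\langle\xi^t,\ell^t\rangle\big)$. Each $\ell^t$ is a fixed linear combination of $x^0-x^\star$, $g^0,\dots,g^t$ and $\xi^0,\dots,\xi^{t-1}$. Without noise, we set $\xi=0$.

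Let $\hat\lambda$ be $\lambda$ with $B$ added to the entry $(\star,0)$. We require the undirected graph underlying $\hat\lambda$ to be connected. Finally, put $\mathcal E(y)=\sum_{s,t}\lambda_{st}E(y^s,y^t)$, with $y^\star=x^\star$.

### 5.3 Main results

**Theorem 1.** *Take any fixed-step method and any valid guarantee with $A>0$. There are parameters, depending only on the method, the guarantee and $\mu,L,\delta,\chi$, such that under Assumptions 1 and 2, EF21-U satisfies*

$$\mathbb E\,\mathsf{Err}(y)\le(1+3\delta)\,\mathsf{Init}.$$

*It uses $T$ gradients per node and at most $C\,\Gamma\,T\log(\chi/\delta)$ rounds.*

The condition $A>0$ is harmless, since $A$ can be arbitrarily small without affecting the bound on rounds.

**Theorem 2.** *Take any guarantee with a certificate. Under Assumptions 1–3, EF21-U with suitable parameters satisfies*

$$\mathbb E\Big[\mathsf{Err}(y)+\frac{\delta^2}8\mathcal E(y)\Big]\le(1+2\delta)\Big(\mathsf{Init}+\sum_t\nu_t\,\mathbb E\|\xi^t\|^2\Big),$$

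*where $\xi^t=\frac1n\sum_i\xi_i^t$. It uses at most $C\,\Gamma\,T\log(n\chi/\delta)$ rounds. Without noise, $n$ can be removed from the logarithm.*

In the composite case, take arbitrary vectors $x^0,x^\star,G^t$ and numbers $F^t\ge0$. Put $x_+=\mathbf 1x^0-HG-G/L$, $x^\star_+=x^\star$, $G^\star=0$ and $F^\star=0$. The usual proximal gradient inequality states that

$$I^+_{st}=F^s-F^t-\langle G^t,x^s_+-x^t_+\rangle+\frac1{2L}\|G^t\|^2$$

is nonnegative along exact runs with $F^t=\Phi(x_+^t)-\Phi^\star$.

**Theorem 3.** *Suppose that weights $\lambda_{st}\ge0$ with a connected graph, together with $a_t\ge0$ and $A>0$, satisfy*
$$\sum_ta_tF^t+\sum_{s,t}\lambda_{st}I^+_{st}\le AR^2$$
*for all such data. Under Assumptions 1 and 2 with $\mu=0$, EF21-U-Prox with suitable parameters satisfies*

$$\mathbb E\sum_ta_t\big(\Phi(y_+^t)-\Phi^\star\big)\le(1+\delta)AR^2$$

*and uses at most $C\,\Gamma\,T\log(\chi/\delta)$ rounds.*

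**Corollary 4.** *For bounded $\chi$ and fixed $\delta$, the complexities in Table 1 hold, with accuracy measured in expectation.*

**Discussion of results and comparison to prior work.**

• *Bits.* Rounding to a $\frac14$-net of the unit ball, scaled by a power of two, gives $\alpha=3/4$ with $O(d)$ bits and one integer exponent. Apart from these exponents and the initialization, every fixed-step method therefore needs only $O(\log(\chi/\delta))$ bits per coordinate per iteration.

• *Results for particular methods.* The closest work is that of Lin et al. (2022). For a single worker, they show that gradient descent, accelerated gradient descent and heavy ball keep their contraction factors above a threshold bit rate. Theorem 1 covers all fixed-step methods, many heterogeneous workers and arbitrary contractive compressors. Gao et al. (2025) design an accelerated method for uplink compression, and Berg Thomsen et al. (2026) give tight analyses of EF and EF21 themselves.

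• *General reductions.* Magnússon et al. (2020) and Michelusi et al. (2022) quantize linearly convergent iterations, with bit rates that grow as the contraction factor approaches one. Kerger et al. (2024) transfer guarantees of arbitrary convex methods to inexact oracles, with an error that grows with the horizon. Our cost per iteration has neither dependence.

• *Dependence on compression.* EF21-BC pays $1/(\alpha_w\alpha_M)$, whereas $\Gamma$ is a sum. The factor $1/\alpha$ is necessary for zero-respecting and linear-spanning methods, and NEOLITHIC attains the corresponding lower bounds up to logarithms (Huang et al., 2022; He et al., 2023). With full gradients and bounded $\chi$, Theorem 1 has no such logarithms. It also retains, up to $1+O(\delta)$, the constant of OGM, which is optimal even without compression (Drori, 2017).

### 5.4 Proof sketches

The gradients $\nabla f(y^t)$ drive a virtual run $x$ of the base method, so compression appears only as a displacement $e=y-x$. The proof has three steps.

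1. TRACK achieves $\mathbb E\|\hat z-z\|_Q^2\le\mathbb E\|z\|_P^2$ at a cost governed by $\log\det(I+P^{-1}Q)$.
2. Every valid guarantee has a certificate, which is a weighted directed graph on the iterates. Its directed Laplacian $\Lambda$ determines which displacements the proof tolerates. Its undirected Laplacian $U$ controls the variation of the local gradients.
3. Testing the certificate on one quadratic bounds the relevant eigenvalues from below. Their product is at most $C^T$, because $\det(I+cH)=1$ and, by the matrix-tree theorem, $\det\Lambda\le\det U$. The log-determinant is therefore $O(T)$.

Several ingredients are borrowed. Virtual iterates are standard in error feedback (Stich et al., 2018). Certificates come from performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017). TRACK combines recursive least squares with classical predictive and noise-feedback coding (Jayant and Noll, 1984). Measuring a data rate by a determinant is familiar from control (Tatikonda and Mitter, 2004). The new step is to bound this determinant using the certificate alone.

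## Conclusion

For fixed-step methods, a convergence guarantee already implies that a constant amount of compressed communication per iteration suffices.

The results have limits. The trackers are designed for a given horizon and guarantee, and in general they store $O(T)$ vectors. Theorems 2 and 3 assume a certificate rather than mere validity. Methods whose coefficients depend on the data, such as Adam, are not covered. We have not evaluated the method experimentally.

## Appendix A. The Tracker

**Lemma 5.** *Let $z$ be square integrable, with $z^t$ possibly depending on earlier messages. Then TRACK$(P,Q)$ satisfies $\mathbb E\|\hat z-z\|_Q^2\le\mathbb E\|z\|_P^2$. On a sequence of length $T$, it sends at most $T+2\alpha^{-1}\ln\det(I+P^{-1}Q)$ messages.*

*Proof.* Let $\phi_t$ be the forecast after time $t$. Put $\Psi_t=\|z-\phi_t\|^2_{S_t}$ and $w^t=u^t-\hat u^t$. Steps 3 and 4 give $k_t^\top(z-\hat z)=k_t^\top(z-\phi_t)=w^t$. Hence $\|z-\hat z\|_Q^2=\sum_t\|w^t\|^2$.

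Expanding the update in Step 3,

$$\|z-\phi_t\|^2_{S_{t-1}}=\Psi_{t-1}+\frac{\|\hat u^t\|^2-2\langle u^t,\hat u^t\rangle}{\kappa_t}=\Psi_{t-1}+\frac{\|w^t\|^2-\|u^t\|^2}{\kappa_t}.$$

Replacing $S_{t-1}$ by $S_t$ adds $\|w^t\|^2$. Thus, on every sample path,

$$\Psi_t+\|w^t\|^2=\Psi_{t-1}+\frac{(1+2\kappa_t)\|w^t\|^2-\|u^t\|^2}{\kappa_t}.$$

Applying (2) $N_t$ times gives $\mathbb E\|w^t\|^2\le\mathbb E\|u^t\|^2/(1+2\kappa_t)$, so the last fraction has nonpositive expectation. Summing over $t$ and using $\Psi_0=\|z\|_P^2$ proves the first claim.

For the second, use $\ln(1+2\kappa_t)\le2\ln(1+\kappa_t)$ and $1+\kappa_t=\det S_t/\det S_{t-1}$. ∎

From now on we rescale so that $L=1$.

## Appendix B. Existence of Certificates

The next lemma is a form of the duality used in performance estimation. The treatment of the global minimum follows Drori and Shamir (2020).

**Lemma 6.** *If a guarantee with $A>0$ is valid, then it has a noiseless certificate after $A$ is replaced by $(1+\delta/2)A$.*

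*Proof.* All terms of (4) are linear in $(Z,F)$, where $Z$ is the Gram matrix of $x^0-x^\star,g^0,\dots,g^T$. Let $\mathcal K$ be the compact convex set on which $Z\succeq0$, $F^t\ge\|g^t\|^2/2$ and $\operatorname{tr}Z+\sum_tF^t=1$.

Consider a point of $\mathcal K$ with all $I_{st}\ge0$. By Lemma 10(a), some $\varphi\in\mathcal F_{\mu,1}$ interpolates the data. If $\mu\ge0$, then $x^\star$ minimizes $\varphi$.

If $\mu=-1$, put
$$q_t(x)=F^t+\langle g^t,x-x^t\rangle+\tfrac12\|x-x^t\|^2\ge0,\qquad t\in\{\star,0,\dots,T\}.$$
Let $\tilde\varphi+\frac12\|\cdot\|^2$ be the convex envelope of $\min_tq_t+\frac12\|\cdot\|^2$. Its conjugate is a maximum of quadratics with Hessian $\frac12I$, so the envelope is 2-smooth and $\tilde\varphi\in\mathcal F_{-1,1}$. Both $\varphi+\frac12\|\cdot\|^2$ and $\frac12\|\cdot\|^2$ are convex minorants, so $\max(\varphi,0)\le\tilde\varphi\le\min_tq_t$. Therefore $\tilde\varphi$ interpolates the data and is minimized at $x^\star$.

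In both cases the data are an actual run of (3). Moreover $R>0$, since otherwise $Z$ and $F$ would vanish. By validity, the linear function

$$\Theta=(1+\delta/2)AR^2+BF^0-\sum_t\big(a_tF^t+b_t\|g^t\|^2\big)$$

is positive at this point.

The image of $\mathcal K$ under $(\Theta,(I_{st}))$ is thus disjoint from the closed cone $\{\Theta\le0,\ I_{st}\ge0\}$. Strict separation gives $\theta,\lambda_{st}\ge0$ with $\theta\Theta-\sum\lambda_{st}I_{st}>0$ on $\mathcal K$. Evaluating at any actual run shows that $\theta>0$, so we normalize it to one. By compactness, we may increase all $\lambda_{st}$ slightly to make them positive. Homogeneity gives (4). ∎

## Appendix C. Certificates Tolerate Displacements

Fix a certificate. For sequences indexed by $0,\dots,T$, with the convention $e^\star=0$, define

$$(\Lambda e)^t=\sum_s\hat\lambda_{st}(e^t-e^s),\qquad\|e\|_U^2=\sum_{s,t}\hat\lambda_{st}\|e^s-e^t\|^2,\qquad\gamma_t=\sum_s(\hat\lambda_{st}-\hat\lambda_{ts}).$$

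Letting $F^t\to\infty$ in (4) shows that $\gamma_t\ge a_t\ge0$. Connectivity gives $U\succ0$, and direct expansion gives

$$V:=\Lambda+\Lambda^\top=U+\operatorname{diag}(\gamma).$$

Set $Q=\Lambda^\top V^{-1}\Lambda$. Then $\langle g,\Lambda e\rangle\le\|g\|_V\|e\|_Q$. Taking $g=e$ yields

$$U\preceq V\preceq4Q.\tag{5}$$

**Lemma 7.** *Let Assumption 1 hold. Let $y^0=x^0$, and let $y^1,\dots,y^T$ be arbitrary. Put $g^t=\nabla f(y^t)$, $x=\mathbf 1x^0-H(g+J\xi)$ and $e=y-x$. Then*

$$(1-\delta)\mathsf{Err}(y)+\frac{\delta^2}4\mathcal E(y)\le\Big(1+\frac{\delta^2}4\Big)\mathsf{Init}+\mathcal N+\frac{101}{\delta^2}\|e\|_Q^2.$$

*Proof.* Put $F^t=f(y^t)-f^\star$. Smoothness gives $(1-\delta)F^t\ge\|g^t\|^2/2$, so (4) applies to the values $(1-\delta)F^t$. After rearranging,

$$(1-\delta)\mathsf{Err}(y)+\sum_{s,t}\lambda_{st}I_{st}+\delta\sum_t\gamma_tF^t\le\mathsf{Init}+\mathcal N,\tag{6}$$

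where $I_{st}$ is evaluated with the unscaled values $F^t$.

Fix $s,t$. Write $u=y^s-y^t$, $v=g^s-g^t$, $w=e^s-e^t$, $D=D_f(y^s,y^t)$ and $E=E(y^s,y^t)$. Then

$$I_{st}=\big[D-\psi(u,v)\big]+\langle g^t,w\rangle-\big[\psi(u-w,v)-\psi(u,v)\big].$$

For the first bracket, let $\bar D=D-\frac\mu2\|u\|^2$. The function $f-\frac\mu2\|\cdot\|^2$ is convex and $(1-\delta-\mu)$-smooth, so $\|v-\mu u\|^2\le2(1-\delta-\mu)\bar D$. Assumption 1 gives $\bar D\ge\delta E/(1+\delta)$ if $\mu\ge0$, and $\bar D\ge\delta E$ if $\mu=-1$. In both cases,

$$D-\psi(u,v)\ge\frac{\delta}{1-\mu}\bar D\ge\frac{\delta^2}2E.$$

For the second bracket, use $\|v\|^2\le2E$, $|\mu|\|u\|^2\le2E$ and $\mu\le\frac12$:

$$\psi(u-w,v)-\psi(u,v)=\frac\mu{1-\mu}\Big(\langle v-u,w\rangle+\frac12\|w\|^2\Big)\le4\sqrt E\,\|w\|+\frac12\|w\|^2.$$

Since $e^0=e^\star=0$, the middle terms sum, with weights $\lambda_{st}$, to $-\langle g,\Lambda e\rangle$. Put $\mathcal S=\mathcal E(y)+\sum_t\gamma_tF^t$. Then

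$$\|g\|_V^2=\sum_{s,t}\lambda_{st}\|g^s-g^t\|^2+B\|g^0\|^2+\sum_t\gamma_t\|g^t\|^2\le2(\mathcal S+\mathsf{Init}).$$

Insert these bounds into (6), and apply Cauchy–Schwarz and (5):

$$(1-\delta)\mathsf{Err}(y)+\frac{\delta^2}2\mathcal S\le\mathsf{Init}+\mathcal N+10\sqrt{\mathcal S+\mathsf{Init}}\,\|e\|_Q+2\|e\|_Q^2.$$

The inequality $10ab\le\delta^2a^2/4+100b^2/\delta^2$ finishes the proof. ∎

## Appendix D. The Determinant Bound

**Lemma 8.** *Let $Q\succ0$, $U\succ0$ and $M$ have order $T$ or $T+1$. Let $\pi$ be a vector and $\omega>0$. Suppose that*

$$U\preceq4Q,\quad U\preceq CM^\top QM,\quad|\det M|\le C^T,\quad\det Q\le C^T\det U,\quad\|\pi\|_U^2\le C^T\omega.\tag{7}$$

*Define $W$ and $P$ by*
$$W^{-1}=U^{-1}+\pi\pi^\top/\omega,\qquad P^{-1}=W^{-1}+MW^{-1}M^\top.$$
*Then $P\preceq W\preceq U\preceq4Q$, and*

$$\|v+\pi o\|_W^2\le\|v\|_U^2+\omega\|o\|^2,\qquad\|v+Mv'\|_P^2\le\|v\|_W^2+\|v'\|_W^2.\tag{8}$$

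*Moreover, $\ln\det(I+\beta P^{-1}Q)\le CT\ln\beta$ for all $\beta\ge2$.*

*Proof.* The order relations follow from the definitions, and (8) follows from Lemma 10(d). Put

$$X_1=Q^{1/2}W^{-1}Q^{1/2},\qquad X_2=Q^{1/2}MW^{-1}M^\top Q^{1/2}.$$

Since $W\preceq U$, the first two conditions in (7) show that all eigenvalues of $X_1$ and $X_2$ are at least $1/C$. Since $\det W^{-1}=(1+\|\pi\|_U^2/\omega)/\det U$, the other three show that $\det X_j\le C^T$. Hence

$$\det(I+X_j)\le(1+C)^{T+1}\det X_j\le C^T.$$

Finally, Lemma 10(d) gives $\det(I+\beta P^{-1}Q)\le\beta^{T+1}\det(I+X_1)\det(I+X_2)$. ∎

We now restrict to sequences that vanish at time $0$. A superscript $\circ$ denotes deletion of row and column $0$. Put $M=I+\frac34H^\circ$ and $\omega=A+B$.

Let $\pi(c)$ be the exact run of (3) on $\frac c2(y-1)^2$, $y\in\mathbb R$, started from $0$. Set $\pi^\star(c)=1$ and

$$\Pi(c)=\sum_{s,t}\lambda_{st}\big(\pi^s(c)-\pi^t(c)\big)^2.$$

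This quadratic satisfies Assumption 1 with $\delta=1/8$ whenever $c\in[\frac58,\frac78]$, and also for $c=0$ when $\mu=-1$. For these $c$, Lemma 7 with $e=0$ gives

$$\Pi(c)\le C(A+cB).\tag{9}$$

Let $c_0=3/4$ if $\mu\ge0$, and $c_0=0$ if $\mu=-1$. Let $\pi$ consist of entries $1,\dots,T$ of $\pi(c_0)$.

**Lemma 9.** *The objects $Q^\circ,U^\circ,M,\pi,\omega$ satisfy (7).*

*Proof.* The first condition is (5).

For the second, apply Lemma 7 with $\delta=1/8$ to $\frac38y^2$, with $x^0=x^\star=0$, no noise and arbitrary $y^1,\dots,y^T$. Here $\mathsf{Init}=0$, $e=My$ and $\mathcal E(y)\ge\frac38\|y\|_U^2$. Thus $\|y\|_U^2\le C\|My\|_Q^2$.

The third holds because $M$ is unit lower triangular.

For the fourth, use Lemma 10(b). Each spanning tree has exactly one orientation away from $\star$. The weight of that orientation is at most the product of $\hat\lambda_{st}+\hat\lambda_{ts}$ over the edges of the tree. Therefore $0\le\det\Lambda\le\det U$, and

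$$\det Q=\frac{(\det\Lambda)^2}{\det V}\le\det U.$$

By (5), $Q^{-1}\preceq4U^{-1}$. Cramer's rule now gives

$$\det Q^\circ=(Q^{-1})_{00}\det Q\le4(U^{-1})_{00}\det U=4\det U^\circ.$$

The fifth is trivial if $\mu=-1$, since then $\pi=0$. Otherwise, $\Pi$ is a polynomial of degree at most $2T$, so (9) and Lemma 10(c) give $\Pi(0)\le C^T\omega$. The number $\Pi(0)$ is the total $\lambda$-weight of the edges at $\star$. Changing the value at $\star$ from $1$ to $0$ therefore gives

$$\|\pi\|^2_{U^\circ}\le2\Pi(3/4)+2\Pi(0)\le C^T\omega.\qquad∎$$

## Appendix E. Proofs of Theorems 1 and 2

We drop the superscript $\circ$ and take $W,P$ from Lemmas 8 and 9. All iterates are square integrable, by induction, because Assumption 2 makes the local gradients Lipschitz. Put $\Sigma=\sum_t\nu_t\mathbb E\|\xi^t\|^2$.

**Local gradients.** Let $v_i^t=\nabla f_i(y^t)-g_i^0$ and $o_i=\nabla f_i(x^\star)-g_i^0$. The sequence $v_i^t-\pi^t(c_0)o_i$ vanishes at both $t=0$ and $t=\star$. By Assumption 2,

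$$\frac1n\sum_i\|v_i-\pi o_i\|_U^2\le4\chi\,\mathcal E(y)+4\chi\,\Pi(c_0)E(x^0,x^\star).$$

If $\mu=-1$, then $\pi=0$, and (9) gives $\Pi(0)E(x^0,x^\star)\le C\,\mathsf{Init}$.

If $\mu\ge0$, then $E(x^0,x^\star)=f(x^0)-f^\star\le R^2/2$, so $\omega E(x^0,x^\star)\le\mathsf{Init}$. Together with (9), this bounds both the last term above and $\frac\omega n\sum_i\|o_i\|^2$ by $C\chi\,\mathsf{Init}$.

In either case, (8) yields

$$\frac1n\sum_i\|v_i\|_W^2\le C\chi\big(\mathcal E(y)+\mathsf{Init}\big).\tag{10}$$

**Local noise.** Let $w_i=M^{-1}HJ\xi_i$. Then $-w_i$ is the uncompressed run on $\frac38\|y\|^2$ from $x^0=x^\star=0$ with noise $\xi_i$. Its gradient at time $t$ depends only on earlier noise, so the inner products in $\mathcal N$ have mean zero. Lemma 7 with $\delta=1/8$ and $e=0$ gives

$$\frac1n\sum_i\mathbb E\|w_i\|_U^2\le\frac Cn\sum_{i,t}\nu_t\mathbb E\|\xi_i^t\|^2=Cn\Sigma.\tag{11}$$

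**Compression error.** Node $i$ transmits

$$z_i=H(v_i+J\xi_i)=M\big(\tfrac43v_i+w_i\big)-\tfrac43v_i.$$

By (8), (10) and (11),

$$\mathcal Z:=\frac1n\sum_i\mathbb E\|z_i\|_P^2\le C\chi\big(\mathbb E\,\mathcal E(y)+\mathsf{Init}\big)+Cn\Sigma.$$

For the uplink, Lemma 5 and Jensen's inequality give $\mathbb E\|\hat z-z\|_Q^2\le\mathcal Z/\beta$. For the downlink, Lemma 5, $P\preceq4Q$ and $\beta\ge2$ give

$$\mathbb E\|\check z-\hat z\|_Q^2\le\frac1\beta\Big(2\mathbb E\|z\|_P^2+8\mathbb E\|\hat z-z\|_Q^2\Big)\le\frac{6\mathcal Z}\beta.$$

The displacement in Lemma 7 is $e=z-\check z$. Hence $\mathbb E\|e\|_Q^2\le14\mathcal Z/\beta$.

**Conclusion.** Choose $\beta=Cn\chi/\delta^4$ with $C$ large enough, or $\beta=C\chi/\delta^4$ if there is no noise. Then

$$\frac{101}{\delta^2}\mathbb E\|e\|_Q^2\le\frac{\delta^2}8\big(\mathbb E\,\mathcal E(y)+\mathsf{Init}+\Sigma\big).$$

In the actual run, $\mathbb E\mathcal N=\Sigma$. Lemma 7 therefore gives

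$$(1-\delta)\mathbb E\,\mathsf{Err}(y)+\frac{\delta^2}8\mathbb E\,\mathcal E(y)\le(1+\delta^2)(\mathsf{Init}+\Sigma).$$

Since $(1+\delta^2)/(1-\delta)\le1+2\delta$, this is the bound in Theorem 2. The nodes transmit in parallel, so Lemmas 5 and 8 bound the number of rounds by $C\Gamma T\ln\beta$.

Theorem 1 follows from Lemma 6 and $(1+\delta/2)(1+2\delta)\le1+3\delta$. ∎

## Appendix F. Composite Setting

We prove Theorem 3. Sequences are indexed by $0,\dots,T$. At time $0$ all tracker inputs are zero, and so are the outputs.

Define $\Lambda$ and $U$ as in Appendix C with $\hat\lambda=\lambda$. This time let $Q$ be diagonal, with $Q_{tt}=\sum_s\lambda_{st}$. Letting $F^t\to\infty$ gives $\sum_s\lambda_{ts}\le Q_{tt}$. Consequently,

$$U\preceq4Q,\qquad\langle v,\Lambda w\rangle\le\|v\|_Q\|w\|_U\le2\|v\|_Q\|w\|_Q.\tag{12}$$

**Displacements.** Put $G^t=\nabla f(y^t)+\zeta^t$, $x=\mathbf 1x^0-HG$, $x_+=x-G$ and $F^t=\Phi(y_+^t)-\Phi^\star$. Let

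$$e=y-x,\qquad e_+=y_+-x_+=e+v-\hat v.$$

At the optimum, set $y^\star=y_+^\star=x^\star$ and $\zeta^\star=-\nabla f(x^\star)$. Convexity of $r$ gives

$$F^s-F^t-\langle G^t,y_+^s-y_+^t\rangle\ge D_f(y_+^s,y^t)-D_f(y_+^t,y^t).$$

Moreover, $D_f(y_+^t,y^t)\le\frac{1-\delta}2\|G^t+e^t-e_+^t\|^2$. By Young's inequality,

$$I^+_{st}\ge D_f(y_+^s,y^t)+\frac\delta4\|G^t\|^2-\frac C\delta\big(\|e^t\|^2+\|e_+^t\|^2+\|e_+^s\|^2\big).$$

Put $\mathcal S=\sum\lambda_{st}D_f(y_+^s,y^t)+\|G\|_Q^2$ and $\mathcal X=\|e\|_Q^2+\|e_+\|_Q^2$. The hypothesis of the theorem gives

$$\sum_ta_tF^t+\frac\delta4\mathcal S\le AR^2+\frac C\delta\mathcal X.\tag{13}$$

**Determinants.** We verify (7) for $M=2I+H$, $\pi=\mathbf 1$ and $\omega=A$. Clearly $\det M=2^{T+1}$.

For a scalar sequence $w$, use the data $x^0=x^\star=0$, $G=w$ and $F^t=(w^t)^2/2$. Then $x_+=w-Mw$, and

$$I^+_{st}=\tfrac12(w^s-w^t)^2+w^t\big((Mw)^s-(Mw)^t\big)+\tfrac12(w^t)^2.$$

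The hypothesis therefore gives $\frac12\|w\|_Q^2\le\langle w,\Lambda Mw\rangle$. With (12), this yields $Q\preceq16M^\top QM$.

It also shows that all singular values of $Q^{-1/2}\Lambda MQ^{-1/2}$ are at least $\frac12$. By the tree comparison in Lemma 9,

$$\det Q\le4^{T+1}\det\Lambda\le4^{T+1}\det U.$$

Finally, let $x(c)$ be the exact run with $r=0$, $f=\frac c2y^2$ and $x^0=1$. For $c\in[\frac58,\frac78]$, inequality (13) with $\delta=1/8$ and $\mathcal X=0$ gives $\|x(c)\|_Q^2\le CA$. Since $x(0)=\mathbf 1$, Lemma 10(c) and (12) give $\|\mathbf 1\|_U^2\le C^TA$. Take $W,P$ from Lemma 8.

**Compression error.** Pass through the point $y_+^s$ and use Assumption 2:

$$\frac1n\sum_i\|\nabla f_i(y^s)-\nabla f_i(y^t)\|^2\le4\chi\big(D_f(y_+^s,y^s)+D_f(y_+^s,y^t)\big).$$

Hence the sequences $(\nabla f_i(y^t)-\nabla f_i(x^\star))_t$ have average squared $U$-norm at most $C\chi(\mathcal S+\mathcal X)$. By (12), the same bound holds for
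$$\zeta^t-\zeta^\star=G^t-\big(\nabla f(y^t)-\nabla f(x^\star)\big).$$

Assumption 2 gives $\frac1n\sum_i\|g_i^0-\nabla f_i(x^\star)\|^2\le\chi R^2$. Also $\|\zeta^0-\zeta^\star\|\le R$, because $I-\operatorname{prox}_r$ and $I-\nabla f$ are nonexpansive. By (8),

$$\frac1n\sum_i\|v_i\|_W^2+\|\zeta-\mathbf 1\zeta^0\|_W^2\le C\chi(\mathcal S+\mathcal X+AR^2).$$

Every sequence $w$ satisfies $\|w\|_P^2\le\|w\|_W^2$. Since $Hw=Mw-2w$, it also satisfies $\|Hw\|_P^2\le5\|w\|_W^2$. Here $e=H(v+\zeta-\mathbf 1\zeta^0)-\check z$. Applying Lemma 5 to both uplink trackers and then to the downlink tracker, as in Appendix E, gives

$$\mathbb E\mathcal X\le\frac{C\chi}\beta\big(\mathbb E\mathcal S+\mathbb E\mathcal X+AR^2\big).$$

Choose $\beta=C\chi/\delta^2$ with $C$ large enough. The expectation of the last term in (13) is then at most $\frac\delta4(\mathbb E\mathcal S+AR^2)$, which proves the guarantee. Lemmas 5 and 8 give the round count. ∎

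## Appendix G. Proof of Corollary 4

We return to general $L$.

**Convex rows.** The following fixed-step methods have the stated valid guarantees, so Theorem 1 applies.

- OGM satisfies $f(x^T)-f^\star\le LR^2/(T+1)^2$ (Kim and Fessler, 2016). Its exact worst-case bound is minimax optimal among deterministic first-order methods in high dimension (Drori, 2017).
- OGM followed by OGM-G satisfies $\|\nabla f(x^T)\|^2\le CL^2R^2/T^4$ (Kim and Fessler, 2021).
- For $T=2^k-1$, silver stepsizes give $f(x^T)-f^\star\le CLR^2T^{-\log_2(1+\sqrt2)}$ (Altschuler and Parrilo, 2025).
- Nesterov's method satisfies $f(x^T)-f^\star\le LR^2(1-\sqrt{\mu/L})^T$ (Nesterov, 2018).

**Composite row.** Let $\theta_0=1$ and $\theta_t^2-\theta_t=\theta_{t-1}^2$, with $\theta_t>0$. The FISTA proof of Beck and Teboulle (2009) sums the $I^+_{st}$ with weights $\lambda_{t-1,t}=\theta_{t-1}^2$ and $\lambda_{\star t}=\theta_t$. It gives the hypothesis of Theorem 3 with $a_T=\theta_T^2\ge(T+2)^2/4$ and $A=L/2$.

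**Nonconvex rows.** Take $\mu=-L$, $\delta=1/8$ and
$$x^{t+1}-x^t=u:=-(g^t+(J\xi)^t)/L.$$
Maximizing over $g^{t+1}$ gives

$$I_{t,t+1}\le F^t-F^{t+1}+\langle g^t,u\rangle+\frac L2\|u\|^2=F^t-F^{t+1}+\frac{\|(J\xi)^t\|^2-\|g^t\|^2}{2L}.$$

Thus $\lambda_{t,t+1}=1$ is a certificate with $A=0$, $B=1$ and $b_t=1/(2L)$ for $t<T$. Expanding the squared noise terms puts them in the form $\mathcal N$. Apply Theorem 2 with $T=O(1+L(f(x^0)-f^\star)/\varepsilon^2)$, and output a uniformly random $y^t$ with $t<T$. This proves the GD row.

For SGD, $\nu_t=1/(2L)$, and batches of size $O(1+\sigma^2/(n\varepsilon^2))$ suffice.

For SARAH, let $f_i=\frac1m\sum_jf_{ij}$, and choose $L$ so that

$$\frac1{nm}\sum_{i,j}\|\nabla f_{ij}(x)-\nabla f_{ij}(y)\|^2\le\frac{L^2}4\|x-y\|^2.$$

Use batches of size $\tau$, and recompute full gradients every $\rho$ iterations. Then $\nu_t\le\rho/(2L)$ and $\mathbb E\|\xi^t\|^2\le\frac{L^2}{4n\tau}\mathbb E\|y^t-y^{t-1}\|^2$. Hence $\Sigma\le\frac{\rho}{4n\tau}\mathbb E\,\mathcal E(y)$.

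The left side of Theorem 2 absorbs this term when $\tau=\lceil160\rho/n\rceil$. Taking $\rho=\lceil\sqrt{nm}\rceil$ gives $O(1+\sqrt{m/n})$ gradients per node per iteration on average, after the initial $m$. ∎

## Appendix H. Useful Lemma

**Lemma 10 (known facts).**

(a) *Interpolation (Taylor et al., 2017).* Finitely many triples $(x^t,g^t,F^t)$ are the points, gradients and values of a function in $\mathcal F_{\mu,L}$ if and only if all $I_{st}\ge0$. For negative $\mu$, apply the convex case to $f-\frac\mu2\|\cdot\|^2$.

(b) *Matrix-tree theorems (Kirchhoff; Tutte, 1948).* The determinant of $\Lambda$ is the sum of $\prod\hat\lambda_{st}$ over spanning trees whose edges $s\to t$ are directed away from $\star$. The determinant of $U$ is the sum of $\prod(\hat\lambda_{st}+\hat\lambda_{ts})$ over undirected spanning trees.

(c) *Chebyshev's extremal bound.* A polynomial of degree at most $k$ that is bounded in absolute value by $1$ on $[\frac58,\frac78]$ has absolute value at most $12^k$ at $0$.

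(d) *Linear algebra.* If $Y=\sum_jY_jY_j^\top\succ0$, then $\|\sum_jY_ju_j\|_{Y^{-1}}^2\le\sum_j\|u_j\|^2$. If $X_1,X_2\succeq0$, then $\det(I+X_1+X_2)\le\det(I+X_1)\det(I+X_2)$.
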